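# A short proof of the error bound for convex approximations of risk-averse mixed-integer recourse models

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Beesten, Romeijnders, and Roodbergen bounded the error of the convex $\alpha$-approximation of a two-stage mixed-integer recourse model with a law invariant coherent risk measure. Their theorem assumes an integer recourse matrix, finite second-stage costs, integrable data, and a right-hand side that is independent of the other data and has conditional densities of bounded variation. Its proof rests on earlier error bounds, which carry most of the work. We give a short, self-contained proof under the same assumptions. The main step combines unbiased randomized rounding with Jensen's inequality. It reduces the theorem to the fact that a density of small variation changes little under translation. The resulting constant is the expected norm of the second-stage cost vector times a number that depends only on the recourse matrix.

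**Keywords** Stochastic programming · Mixed-integer recourse · Coherent risk measures · Error bounds · Randomized rounding

## 1 Introduction

In a two-stage mixed-integer recourse (MIR) model, a decision is taken under uncertainty and is later corrected by solving a mixed-integer program. A risk-averse decision maker evaluates the cost of this correction with a risk measure $\rho$. Integrality generally makes the resulting recourse function $Q$ non-convex. It is therefore attractive to replace $Q$ by a convex function, provided that the error can be controlled.

One such replacement is the $\alpha$-approximation $\tilde Q_\alpha$. It was studied for simple integer recourse by Klein Haneveld, Stougie, and van der Vlerk [1], and extended to general MIR models by van der Laan and Romeijnders [2]. For law invariant coherent $\rho$, the main theorem of van Beesten, Romeijnders, and Roodbergen [3, Theorem 1] states that

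$$\|Q-\tilde Q_\alpha\|_\infty\le \sup_{\mu\in\mathcal M}\phi_\mu(1)\cdot C\cdot\sum_{i=1}^m\mathbb E_{h_{-i}}\big[|\Delta|f_i(\cdot|h_{-i})\big].$$

The first factor depends only on $\rho$. The last measures the variation of the density $f$ of the right-hand side $h$, and $C$ does not depend on $f$. The theorem requires an integer recourse matrix, finite second-stage costs, integrable data, and independence of $h$ from the other data (Assumption 1 below).

The proof in [3] is a brief reduction to the bound for the conditional value-at-risk (CVaR) in [4], with a reference to the thesis [5] for finiteness of the constant. The underlying method is that of Romeijnders, Schultz, van der Vlerk, and Klein Haneveld [6]. One finds regions on which the approximation error is periodic with mean zero, applies a total variation inequality for periodic functions on each region, and estimates the probability of the remaining set. The regions depend on the cost vector $q$, and the general bound in [4] requires $q$ to have finite support. Lifting this restriction takes a separate analysis, given for the risk-neutral case in [7]. (We know [5] only through its use in [3].) More recently, Kryeziu [8] bounded expected approximation errors by integration by parts on boxes. Those bounds contain an additional defect term unless the error is centered along coordinate slices.

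Our contribution is a direct proof of the full theorem that uses none of these results. The $\alpha$-approximation is a maximum of linear functions with periodic offsets. Shifting the argument of the offsets yields a function that is at most an average of translates of the unshifted one, where the translations are bounded and have mean zero. Such an average barely changes an expectation under a density of small variation. This argument handles the whole maximum at once. We never determine where a given term attains it, and we need no mean values or integral inequalities for periodic functions. The threshold in the definition of CVaR is just one more term of the maximum. Every estimate is linear in $\|q\|_1$, so random costs need no separate treatment.

Several ingredients are classical. Lemma 1 is the proximity argument of Cook, Gerards, Schrijver, and Tardos [9]. Lemma 2 is a form of Gomory's asymptotic periodicity [10], given for MIR models in [6, Theorem 2.9]. Lemma 3 is the standard translation estimate for functions of bounded variation. We prove all three. The step that we believe to be new is Lemma 4. It uses unbiased rounding, familiar from [11], and it has a precursor in the description of simple integer $\alpha$-approximations as linear interpolations [1]. We take as known only textbook facts on polyhedra and linear programming [12], and the Kusuoka representation, which is already needed to state the theorem.

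Section 2 introduces the model and its approximation. Section 3 proves the error bound, and Sect. 4 concludes.

## 2 Problem definition

This section recalls the setting of [3] and proves the facts about mixed-integer programs that we need.

### 2.1 Risk-averse MIR model

Let $Y:=\mathbb Z_+^{n_2}\times\mathbb R_+^{\bar n_2}$ and $n:=n_2+\bar n_2$, and let $W$ be an $m\times n$ matrix. For $q\in\mathbb R^n$ and $s\in\mathbb R^m$, put

$$v^q(s):=\inf\{q^\top y\mid Wy=s,\ y\in Y\}.$$

The random data are $\xi=(q,T,h)$, with range $\Xi$, and $\Xi^q$ denotes the range of $q$. The model minimizes $c^\top x+Q(x)$ over a polyhedron, where

$$v(\xi,x):=v^q(h-Tx),\qquad Q(x):=\rho\big(v(\xi,x)\big),\qquad x\in\mathbb R^{n_1}.$$

The risk measure $\rho$ is a real-valued function on $\mathcal Z:=L_1(\Omega,\mathcal F,\mathbb P)$. Thus, here as in [3], the definition of $Q$ presupposes that $v(\xi,x)$ is integrable. We take $\rho$ to be *law invariant*, meaning that $\rho(Z)$ depends only on the distribution of $Z$. We also take it to be *coherent*, meaning convex, monotone, translation equivariant, and positively homogeneous.

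The following hypotheses are those of [3] and are in force throughout.

**Assumption 1**

- (a) $v(\xi,x)$ is finite for all $\xi\in\Xi$ and $x\in\mathbb R^{n_1}$.
- (b) $q$, $T$, and $h$ are integrable.
- (c) $W$ has integer entries.
- (d) $h$ has a joint density $f$.
- (e) The pair $(q,T)$ is independent of $h$.

It follows that *the columns of $W$ belonging to continuous variables span $\mathbb R^m$*. Indeed, $WY$ has positive Lebesgue measure by (d) and by (a) with $x=0$, and it is covered by countably many translates of that span. In particular, $W$ has rank $m$.

### 2.2 Convex approximation

Let $B^k$, $k\in K$, be the bases of $W$, that is, its non-singular $m\times m$ submatrices. For a given $q$, define

$$(\lambda^k)^\top:=q_{B^k}^\top(B^k)^{-1},\qquad \Lambda^k:=\{s\in\mathbb R^m\mid (B^k)^{-1}s\ge0\}.$$

The basis $B^k$ is *dual feasible* if $q-W^\top\lambda^k\ge0$. For $q\in\Xi^q$, let $K^q\subseteq K$ index a family of dual feasible bases, chosen measurably in $q$, whose cones $\Lambda^k$ cover $W\mathbb R^n_+$.

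The family of all dual feasible bases qualifies. Indeed, the LP-relaxation has no ray of negative cost, since an integer ray of this kind would contradict Assumption 1(a). Hence every feasible right-hand side has a basis that is both primal and dual feasible. A covering subfamily whose cones have disjoint interiors, as in [3], qualifies too. Our proof applies to every choice.

Let $Y^k$ be the set obtained from $Y$ by dropping the sign constraints on the basic variables $y_{B^k}$. The *Gomory relaxation* and its offset are

$$v^q_k(s):=\inf\{q^\top y\mid Wy=s,\ y\in Y^k\},\qquad \psi^k(s):=v_k^q(s)-(\lambda^k)^\top s .$$

Since $Y\subseteq Y^k$, we have $v^q_k\le v^q$. Both functions are measurable in $(q,s)$, being countable infima of LP value functions.

**Definition 1** For $\alpha\in\mathbb R^m$, the *$\alpha$-approximations* of $v$ and $Q$ are

$$\tilde v_\alpha(\xi,x):=\max_{k\in K^q}\big\{(\lambda^k)^\top(h-Tx)+\psi^k(h-\alpha)\big\},\qquad \tilde Q_\alpha(x):=\rho\big(\tilde v_\alpha(\xi,x)\big).$$

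To compare $v^q$ with its Gomory relaxations, we use the argument of [9].

**Lemma 1** *There is an integer $R\ge1$, depending only on $W$, with the following property. Whenever $y,y^*\in\mathbb R^n$ and $Wy=Wy^*$, there is a vector $y'$, lying coordinatewise between $y^*$ and $y$, such that*

$$Wy'=Wy,\qquad y'-y\in\mathbb Z^n,\qquad \|y'-y^*\|_\infty\le R.$$

**Proof** The intersection of $\ker W$ with a closed orthant is a rational polyhedral cone, so it is generated by finitely many integer vectors. Fix such generators for every orthant, and let $R$ be one plus the sum of all their $\ell_\infty$ norms. Using the generators of a single orthant, write $y-y^*=\sum_l t_lg^l$ with $t_l\ge0$, and set

$$y':=y-\sum_l\lfloor t_l\rfloor g^l=y^*+\sum_l(t_l-\lfloor t_l\rfloor)g^l .$$

The three displayed properties follow from these two expressions. Since $y-y'$ and $y'-y^*$ lie in the same orthant, $y'$ lies between $y^*$ and $y$. □

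Let $d$ be the least common multiple of the numbers $|\det B^k|$, $k\in K$. With $\mathbf 1$ denoting the all-ones vector, put

$$\sigma^k:=RB^k\mathbf 1,\qquad M:=R\|q\|_1 .$$

**Lemma 2** *Let $q\in\Xi^q$, $k\in K^q$, and $s\in\mathbb R^m$. Then:*

- *(i) $0\le\psi^k(s)\le M$, and $\psi^k(s+d\ell)=\psi^k(s)$ for all $\ell\in\mathbb Z^m$;*
- *(ii) $v^q(s)=v_k^q(s)$ if $s\in\sigma^k+\Lambda^k$;*
- *(iii) $v^q(s)\le v_k^q(s)+M$ if $s\in\Lambda^k$ and $v^q(s)<\infty$.*

**Proof** Write $B:=B^k$, let $N$ consist of the other columns of $W$, and put $\bar q:=q-W^\top\lambda^k$. Then $\bar q_B=0$, $\bar q_N\ge0$, and

$$\psi^k(s)=\inf\{\bar q_N^\top y_N\mid Wy=s,\ y\in Y^k\}\ge0. \tag{1}$$

The matrix $dB^{-1}$ is integer by Cramer's rule. Adding $dB^{-1}\ell$ to $y_B$ thus maps the feasible set for $s$ bijectively to that for $s+d\ell$, without changing the objective. This proves periodicity.

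Problem (1) is feasible. To see this, solve $Wy=s$ using only the continuous variables, ignoring signs. Then add a large integer multiple of the integer kernel vector $(y_B,y_N)=(-dB^{-1}N\mathbf 1,\ d\mathbf 1)$.

Now take any $y$ feasible in (1), and apply Lemma 1 with $(y^*_B,y^*_N):=(B^{-1}s,0)$. As $0\le y'_N\le y_N$, the vector $y'$ is feasible in (1) and costs no more than $y$. Moreover,

$$\bar q_N^\top y'_N=q^\top y'-(\lambda^k)^\top s=q^\top(y'-y^*)\le M, \tag{2}$$

which completes (i).

If $s\in\sigma^k+\Lambda^k$, then $y_B^*\ge R\mathbf 1$, so $y'_B\ge0$ and $y'\in Y$. Hence $v^q(s)\le q^\top y'\le q^\top y$, and taking the infimum over $y$ gives (ii).

In case (iii), we have $y^*\ge0$ and we may choose $y\in Y$. Then $y'\in Y$ because it lies between them, and (2) gives $v^q(s)\le(\lambda^k)^\top s+M\le v_k^q(s)+M$. □

By (i) and (iii), both $v(\xi,x)$ and $\tilde v_\alpha(\xi,x)$ are within $R\|q\|_1$ of $\max_{k\in K^q}v_k^q(h-Tx)$. Hence $\tilde v_\alpha(\xi,x)$ is integrable, and $\tilde Q_\alpha$ is well defined.

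## 3 Asymptotic error bound

We now bound $\|Q-\tilde Q_\alpha\|_\infty:=\sup_{x\in\mathbb R^{n_1}}|Q(x)-\tilde Q_\alpha(x)|$ in terms of the variation of $f$.

**Definition 2** The *total variation* $|\Delta|\varphi$ of $\varphi:\mathbb R\to\mathbb R$ is the supremum of $\sum_j|\varphi(t_{j+1})-\varphi(t_j)|$ over all finite increasing sequences $(t_j)$. Let $f_i(\cdot|h_{-i})$ be the conditional density of $h_i$ given the other coordinates $h_{-i}$. We write $f\in\mathcal H^m$ if all these conditional densities have finite total variation, and we abbreviate

$$V(f):=\sum_{i=1}^m\mathbb E_{h_{-i}}\big[|\Delta|f_i(\cdot|h_{-i})\big].$$

Note that $V(f)>0$, since a density on $\mathbb R$ is not constant. Until Theorem 1 we assume that $V(f)<\infty$. This quantity enters the proof only through the next estimate.

**Lemma 3** *Let $S:=h-z$ for a fixed $z\in\mathbb R^m$. For every bounded measurable $g:\mathbb R^m\to\mathbb R$ and every $a\in\mathbb R^m$,*

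$$\big|\mathbb E[g(S+a)]-\mathbb E[g(S)]\big|\le\|g\|_\infty\,\|a\|_\infty\,V(f).$$

**Proof** The left-hand side is at most $\|g\|_\infty\|f(\cdot+a)-f\|_{L_1}$. For $\varphi:\mathbb R\to\mathbb R$ of bounded variation and $b>0$,

$$\int_{\mathbb R}|\varphi(t+b)-\varphi(t)|\,dt=\int_0^b\sum_{j\in\mathbb Z}|\varphi(t+(j+1)b)-\varphi(t+jb)|\,dt\le b\,|\Delta|\varphi .$$

Apply this to $f_i(\cdot|h_{-i})$ and average over $h_{-i}$. This shows that translating $f$ by $a_i$ in coordinate $i$ changes it by at most $|a_i|\,\mathbb E_{h_{-i}}[|\Delta|f_i(\cdot|h_{-i})]$ in $L_1$. The triangle inequality now gives $\|f(\cdot+a)-f\|_{L_1}\le\|a\|_\infty V(f)$. □

We come to the main step. For fixed $q\in\Xi^q$ and $\tau\in\mathbb R$, let $L:=\max_{k\in K^q}\|\lambda^k\|_1$ and define

$$F_\delta(s):=\max\Big\{\tau,\ \max_{k\in K^q}\big\{(\lambda^k)^\top s+\psi^k(s+\delta)\big\}\Big\},\qquad \delta,s\in\mathbb R^m .$$

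Apart from the truncation at $\tau$, the choice $\delta=0$ gives the best Gomory relaxation, and $\delta=Tx-\alpha$ gives the $\alpha$-approximation. In expectation, the choice of $\delta$ hardly matters.

**Lemma 4** *Let $S:=h-z$ for a fixed $z\in\mathbb R^m$. For all $\delta,\delta'\in\mathbb R^m$,*

$$\big|\mathbb E[F_\delta(S)]-\mathbb E[F_{\delta'}(S)]\big|\le d\,(M+dL)\,V(f).$$

**Proof** Let $r_i\in[0,d)$ be the residue of $\delta_i-\delta_i'$ modulo $d$. Let $\eta$ be a random vector, independent of $S$, whose $i$th coordinate equals $r_i-d$ with probability $r_i/d$ and equals $r_i$ otherwise. Then

$$\mathbb E[\eta]=0,\qquad\|\eta\|_\infty\le d,\qquad \eta+\delta'\in\delta+d\mathbb Z^m .$$

By the periodicity of $\psi^k$, for every $s$ and every $k\in K^q$,

$$(\lambda^k)^\top s+\psi^k(s+\delta)=\mathbb E\big[(\lambda^k)^\top(s+\eta)+\psi^k(s+\eta+\delta')\big].$$

A maximum of expectations is at most the expectation of the maximum, so

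$$F_\delta(s)\le\mathbb E[F_{\delta'}(s+\eta)]. \tag{3}$$

It remains to remove $\eta$. Write $F_{\delta'}=G+P$, where $G(s):=\max\{\tau,\max_{k\in K^q}(\lambda^k)^\top s\}$. Then $0\le P\le M$ by Lemma 2(i). Let $\gamma(s)$ be the gradient of the first affine function that attains the maximum in $G(s)$. Then $\|\gamma(s)\|_1\le L$, and convexity gives $G(s+a)-G(s)\le a^\top\gamma(s+a)$ for all $a$. With $g_a(s):=P(s)+a^\top\gamma(s)$, we obtain

$$F_{\delta'}(S+\eta)-F_{\delta'}(S)\le g_\eta(S+\eta)-g_\eta(S)+\eta^\top\gamma(S).$$

The last term has mean zero, because $\eta$ has mean zero and is independent of $S$. For each value of $\eta$ we have $\|g_\eta\|_\infty\le M+dL$. Using (3), and then Lemma 3 conditionally on $\eta$, we find

$$\mathbb E[F_\delta(S)]-\mathbb E[F_{\delta'}(S)]\le\mathbb E[g_\eta(S+\eta)-g_\eta(S)]\le(M+dL)\,d\,V(f).$$

Exchanging $\delta$ and $\delta'$ finishes the proof. □

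Next we compare the expected excesses of $v$ and $\tilde v_\alpha$ over a threshold; see also [3, Proposition 1]. Define

$$C_W:=R^2\sum_{k\in K}\|B^k\mathbf 1\|_\infty+dR+d^2\max_{k\in K}\|(B^k)^{-1}\|_\infty , \tag{4}$$

where the matrix norm is the largest absolute row sum. This number depends only on $W$.

**Proposition 1** *Suppose that Assumption 1 holds and $V(f)<\infty$. For all $x\in\mathbb R^{n_1}$, $\alpha\in\mathbb R^m$, and $\tau\in\mathbb R$,*

$$\big|\mathbb E[(v(\xi,x)-\tau)^+]-\mathbb E[(\tilde v_\alpha(\xi,x)-\tau)^+]\big|\le C_W\,\mathbb E[\|q\|_1]\,V(f).$$

**Proof** Condition on $(q,T)$. By independence, $h$ still has density $f$. Put $S:=h-Tx$ and $D^k:=\Lambda^k\setminus(\sigma^k+\Lambda^k)$. Almost surely $v^q(S)$ is finite, so $S\in\Lambda^k$ for some $k\in K^q$. Since $F_0=\max\{\tau,\max_{k\in K^q}v_k^q\}$ and $v_k^q\le v^q$, Lemma 2(ii)–(iii) gives

$$0\le\max\{\tau,v^q(S)\}-F_0(S)\le M\sum_{k\in K^q}1_{D^k}(S). \tag{5}$$

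As $\sigma^k+\Lambda^k\subseteq\Lambda^k$, Lemma 3 applied to the indicator of $\Lambda^k$ yields

$$\mathbb P\{S\in D^k\}=\mathbb P\{S\in\Lambda^k\}-\mathbb P\{S-\sigma^k\in\Lambda^k\}\le\|\sigma^k\|_\infty V(f). \tag{6}$$

On the other hand, $\max\{\tau,\tilde v_\alpha(\xi,x)\}=F_{Tx-\alpha}(S)$. Combining (5), (6), and Lemma 4, we get

$$\Big|\mathbb E\big[\max\{\tau,v(\xi,x)\}-\max\{\tau,\tilde v_\alpha(\xi,x)\}\,\big|\,q,T\big]\Big|\le\Big(M\sum_{k\in K}\|\sigma^k\|_\infty+dM+d^2L\Big)V(f).$$

Here $M=R\|q\|_1$ and $L\le\|q\|_1\max_{k\in K}\|(B^k)^{-1}\|_\infty$, so the right-hand side is at most $C_W\|q\|_1V(f)$. Now average over $(q,T)$ and use $\max\{\tau,t\}=\tau+(t-\tau)^+$. □

The dependence of the final bound on $\rho$ is expressed through the *Kusuoka representation* [13, 14]. It states that, on a non-atomic probability space, every law invariant coherent $\rho:\mathcal Z\to\mathbb R$ can be written as

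$$\rho(Z)=\sup_{\mu\in\mathcal M}\int_{[0,1]}\mathrm{CVaR}_\beta(Z)\,d\mu(\beta) \tag{7}$$

for some set $\mathcal M$ of probability measures on $[0,1]$. Our space is non-atomic because $h$ has a density. In (7), $\mathrm{CVaR}_1$ is the essential supremum and, as in [3],

$$\mathrm{CVaR}_\beta(Z):=\min_{\tau\in\mathbb R}\Big\{\tau+\frac1{1-\beta}\mathbb E[(Z-\tau)^+]\Big\},\qquad0\le\beta<1. \tag{8}$$

For $\mu\in\mathcal M$ and $p\in[0,1]$, put $\phi_\mu(p):=\int_{[0,p]}(1-\beta)^{-1}d\mu(\beta)$. We can now prove [3, Theorem 1].

**Theorem 1** *Suppose that Assumption 1 holds, and let $\rho$ be a law invariant coherent risk measure with representation (7). Let $C$ be any positive number with $C\ge C_W\mathbb E[\|q\|_1]$. Then, for every $\alpha\in\mathbb R^m$ and every density $f\in\mathcal H^m$ of $h$,*

$$\|Q-\tilde Q_\alpha\|_\infty\le\sup_{\mu\in\mathcal M}\phi_\mu(1)\cdot C\cdot\sum_{i=1}^m\mathbb E_{h_{-i}}\big[|\Delta|f_i(\cdot|h_{-i})\big].$$

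**Proof** The three factors on the right are positive, so we may assume that all are finite. Then no $\mu\in\mathcal M$ has an atom at $1$. Fix $x$ and $\beta<1$. By Proposition 1, the functions of $\tau$ minimized in (8) for $Z=v(\xi,x)$ and for $Z=\tilde v_\alpha(\xi,x)$ differ everywhere by at most $CV(f)/(1-\beta)$. The same then holds for their minima, and (7) gives

$$|Q(x)-\tilde Q_\alpha(x)|\le\sup_{\mu\in\mathcal M}\int_{[0,1)}\frac{CV(f)}{1-\beta}\,d\mu(\beta)=\sup_{\mu\in\mathcal M}\phi_\mu(1)\cdot C\,V(f).\qquad\square$$

This last passage from CVaR to $\rho$ is the one used in [3]. Our constant does not depend on $\rho$, $\alpha$, $T$, or $f$, and $q$ may have infinite support. The linear dependence on $\mathbb E[\|q\|_1]$ agrees with the risk-neutral result of [7].

The proof also covers an integrable random first-stage cost $c$ with $(c,q,T)$ independent of $h$; compare [3, footnote 1]. In Proposition 1, condition on $(c,q,T)$ and replace $\tau$ by $\tau-c^\top x$. The same bound then holds for $|\rho(c^\top x+v(\xi,x))-\rho(c^\top x+\tilde v_\alpha(\xi,x))|$.

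We close the section by showing what the key inequality (3) says in the simplest model.

**Example 1** Take $W=[1\ \ {-1}]$, $Y=\mathbb Z_+\times\mathbb R_+$, $q=(1,0)$, and $T=[1]$, so that $v^q(s)=\lceil s\rceil^+$ and $d=1$. For $\tau=0$ we have $F_\delta(s)=(\lceil s+\delta\rceil-\delta)^+$. Let $x=\alpha+\delta$ with $0\le\delta<1$, and take $\delta'=0$ and $s=h-x$. Then (3) reads

$$\tilde v_\alpha(\xi,x)\le(1-\delta)\,v(\xi,\alpha)+\delta\,v(\xi,\alpha+1).$$

In this model equality holds, and taking expectations recovers the linear interpolation of [1]. For general $W$ and $\tau$ we have only the inequality (3). It suffices because $\delta$ and $\delta'$ can be exchanged.

## 4 Conclusion

We have proved the error bound of [3] under its original assumptions from three short arguments. Proximity shows that the value function equals its best Gomory relaxation away from the boundaries of finitely many cones. Unbiased rounding compares that relaxation with the $\alpha$-approximation. A single translation estimate controls the error in both comparisons.

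We have not optimized the constant (4), and it does not recover the sharp constants known for special models such as simple integer recourse. Whether a rounding adapted to the structure of $W$ can recover them is a question for further work.
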